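\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Optimal Rates for Least Squares with Subquadratic Memory\\ under Cyclic and Random Sampling Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An incremental method reads its samples in some order and keeps little of what it has read. How fast can it converge? For least squares, oracle lower bounds do not answer this question. One gradient essentially reveals a sample, and a method that stores the $d\times d$ normal equations finishes in one epoch. In this paper we restrict only the memory of the method and allow it arbitrary computation on the raw samples.

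We prove two lower bounds for ridge regression on Gaussian data. First, under cyclic sampling or shuffling-once, every method with $d^{2-\delta}$ bits of memory needs $\Omega(\sqrt{\bar\kappa}\log(1/\epsilon))$ epochs, where the Hessian condition number $\bar\kappa$ and $1/\epsilon$ may be as large as a small power of $d$. Chebyshev iteration attains this bound with nearly linear memory. Second, for fixed $\bar\kappa$ and $\epsilon$, the same bound holds for every method with $o(d^2)$ bits under every data-independent order, including random reshuffling and uniform-iid-sampling. It follows that the rate $\sqrt{n\kappa}\log(1/\epsilon)$ of accelerated variance reduction cannot be improved under such orders without quadratic memory. It also follows that unshuffled data can be polynomially slower than shuffled data for every method with $d^{2-\delta}$ bits.
\end{abstract}

\section{Introduction}
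Consider the finite-sum problem of ridge regression,
\begin{equation}\label{eq:prob}
\min_{x\in\RR^d}\ F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac12\big(\ip{a_i}{x}-b_i\big)^2+\frac\mu2\|x\|^2 .
\end{equation}
Each $f_i$ is $\mu$-strongly convex and $L$-smooth with $L=\max_i\|a_i\|^2+\mu$. We write $\kappa=L/\mu$, and $\bar\kappa\le\kappa$ for the condition number of $\nabla^2F$.

\begin{table}[t]
\caption{Number of sample accesses needed for least squares at accuracy $\epsilon$. SO is shuffling-once and RR is random reshuffling. Error metrics vary between the references.}
\label{tab}
\centering\footnotesize
\vspace{1mm}
\begin{tabular}{llll}
\toprule
\textbf{Result}&\textbf{Sampling}&\textbf{Memory or restriction}&\textbf{Bound}\\
\midrule
Prox-DFinito \cite{huang}&Cyclic/SO/RR&$\cO(nd)$ numbers&$\tilde\cO(n\kappa\log\frac1\epsilon)$\\
Chebyshev iteration&Cyclic/SO/RR&$\cO(d)$ numbers&$\cO(n\sqrt{\bar\kappa}\log\frac1\epsilon)$\\
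Katyusha \cite{katyusha}&iid and full passes&$\cO(d)$ numbers&$\cO((n+\sqrt{n\kappa})\log\frac1\epsilon)$\\
\midrule
\cite{as16}&Data-independent&Oblivious linear updates&$\tilde\Omega(n+\sqrt{n\kappa}\log\frac1\epsilon)$\\
\cite{dks}&Cyclic&Any method, $o(d^2)$ bits&More than one epoch\\
\cite{ssv}&Fresh Gaussian samples&Any method, $d^2/4$ bits&$\Omega(d\log\log\frac1\epsilon)$\\
\midrule
Theorem \ref{thm:cyc}$^\dagger$&Cyclic/SO&Any method, $d^{2-\delta}$ bits&$\Omega(n\sqrt{\bar\kappa}\log\frac1\epsilon)$\\
Theorem \ref{thm:all}$^\ddagger$&RR/iid/data-independent&Any method, $o(d^2)$ bits&$\Omega(n\sqrt{\bar\kappa}\log\frac1\epsilon)$\\
\bottomrule
\multicolumn{4}{l}{$^\dagger$ For $\bar\kappa,1/\epsilon\le d^{\delta/100}$.\quad $^\ddagger$ For fixed $\bar\kappa,\epsilon$ and $d\to\infty$.}\\
\multicolumn{4}{l}{Both theorems have $n=d$. They give $\Omega(\sqrt{n\kappa}\log\frac1\epsilon)$ for all $n\ge d$; see Corollary \ref{cor:vr}.}
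\end{tabular}
\end{table}

Large instances of \eqref{eq:prob} are usually solved by incremental methods, whose guarantees depend on the order in which the samples are read. Under uniform-iid-sampling, variance reduction needs $\cO((n+\kappa)\log(1/\epsilon))$ accesses \cite{svrg,saga}, and acceleration replaces $\kappa$ by $\sqrt{n\kappa}$ \cite{katyusha,lanzhou}. Implementations more often use cyclic sampling, shuffling-once or random reshuffling. Huang, Yuan, Mao and Yin \cite{huang} showed that a damped Finito method matches gradient descent under all three. They left open how these orders compare with iid sampling in general, and their experiments suggested that reshuffling might even have the better complexity. Other rates for these orders appear in \cite{shamir,malinovsky,medyakov}.

Much less is known about what a sampling order makes impossible. Lower bounds for finite sums either prescribe the form of the updates \cite{as16,lanzhou} or use components that remain mostly hidden after a query \cite{ws}. A component of \eqref{eq:prob} hides nothing, and one epoch suffices for a method that can store $d^2$ numbers. The question is therefore whether some method with much less memory, for instance one that sketches, preconditions or caches samples, can beat the accelerated rates. To our knowledge, no tight dependence on the condition number was known for arbitrary methods with superlinear memory, under any sampling order.

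\subsection{Main results}
We allow a method to perform any computation on the current sample and its memory. The results are as follows; see also Table \ref{tab}.
\begin{itemize}
\item Under \emph{cyclic sampling and shuffling-once}, the optimal number of epochs with $d^{2-\delta}$ bits is $\Theta(\sqrt{\bar\kappa}\log(1/\epsilon))$, for $\bar\kappa$ and $1/\epsilon$ up to $d^{\delta/100}$ (Theorem \ref{thm:cyc}). Raising the memory from $\cO(d\log d)$ to $d^{1.99}$ bits thus gains at most a constant factor. The hard problem has iid Gaussian features and labels. The bound persists under adaptive access to large blocks of samples (Theorem \ref{thm:block}).
\item Under \emph{every data-independent order}, the same lower bound holds for $o(d^2)$ bits when $\bar\kappa$ and $\epsilon$ are fixed (Theorem \ref{thm:all}). In particular, no method with $o(d^2)$ bits can use random reshuffling to improve the rate $\sqrt{n\kappa}\log(1/\epsilon)$ (Corollary \ref{cor:vr}).
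\item \emph{Shuffling is necessary.} On some problems a single shuffle allows $\cO(\log d)$ epochs, while every method with $d^{2-\delta}$ bits needs $d^{\Omega(\delta)}$ epochs in the given cyclic order (Corollary \ref{cor:sep}).
\end{itemize}

\subsection{Other related works}
Following Raz's time--space bound for parity learning \cite{raz}, Sharan, Sidford and Valiant \cite{ssv} proved a memory--sample tradeoff for well-conditioned Gaussian regression. They conjectured that subquadratic memory forces a polynomial dependence on the condition number. Theorem \ref{thm:all} proves an analogue for sampling from a finite data set (Remark \ref{rem:ssv}). It does not settle their conjecture, which concerns fresh Gaussian samples. Nearly quadratic memory or communication is known to be necessary for one-pass regression \cite{dks} and for exact linear algebra \cite{vww,ckp}. These results do not track the condition number. The memory--query tradeoffs initiated in \cite{mssv} concern nonsmooth functions behind an oracle. Lower bounds in terms of the condition number are known for matrix--vector queries \cite{bhsw}, and for restricted distributed \cite{as15} and Markovian \cite{even} methods. For the comparison of sampling orders for plain SGD, see \cite{liu}.

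Several of our tools have earlier sources. Conditioning on a transcript while one step of a chain is revealed at a time comes from pointer chasing \cite{nw}. Grouping inputs by the time windows that read them comes from branching programs \cite{am,bns,bjs}. The use of transportation inequalities in converse proofs goes back to Marton \cite{marton}, and we use Talagrand's Gaussian inequality \cite{talagrand}. Our non-backtracking vectors are related to approximate message passing, which is optimal within a class of first-order methods \cite{cmw}. The new ingredient is to compute these vectors on \emph{shadow samples}, which are close to the true samples and exactly independent of everything the method has recorded so far.

\subsection{Notations}
We use $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes absolute constants. A point $\hat x$ is \emph{$\epsilon$-accurate} if $\|\hat x-x^\star\|^2\le\epsilon\|x^\star\|^2$, where $x^\star$ minimizes $F$. Throughout,
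\[
0<\lambda\le1,\qquad 0<\epsilon\le10^{-3},\qquad \eta:=\lambda\epsilon,\qquad K:=\lambda^{-1/2}\log(1/\epsilon).
\]

\textbf{Sampling orders.} An order is a possibly random sequence of indices $i_1,i_2,\dots$ that is independent of the data. An epoch consists of $n$ steps. Cyclic sampling repeats one given permutation, and shuffling-once repeats one uniformly random permutation. Random reshuffling draws a new permutation for each epoch.

\section{Memory-Bounded Methods on Gaussian Data}
\begin{definition}
An \emph{$S$-bit method} has a state $\sigma_t\in\{0,1\}^S$. Starting from a data-independent $\sigma_0$, it sets $\sigma_t=\phi_t(\sigma_{t-1},a_{i_t},b_{i_t})$. After a prescribed number of steps it outputs a function $\hat x$ of its state. The update and output maps are arbitrary measurable maps. They may depend on the whole order and on a random seed independent of the data.
\end{definition}

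\begin{definition}
The \emph{Gaussian problem} $\cG(d,\lambda)$ has $n=d$ samples, $d-1$ features and $\mu=\lambda/d$. The vectors $(b_i,a_i)$ are the rows of a matrix $A\in\RR^{d\times d}$ with iid $N(0,1/d)$ entries.
\end{definition}

Below, a \emph{Gaussian matrix} has $d$ columns, at most $d$ rows, and iid $N(0,1/d)$ entries. If it has $pd$ rows, its largest singular value is at most $1+\sqrt p+s$ and its smallest is at least $1-\sqrt p-s$, each with probability at least $1-e^{-ds^2/2}$ \cite{ds}. In particular, the fourth moment of its norm is at most $C$. With probability $1-o(1)$ as $d\to\infty$, we have $\|A\|\le3$ and $\max_i\|a_i\|^2\le2$. In that case $\bar\kappa\le10/\lambda$ and $\kappa\le3d/\lambda$.

\subsection{Block reformulation}
Split the rows of $A$, independently of the data, into blocks $A_1,\dots,A_r$ with between $\ell$ and $2\ell$ rows each. Put $p=2\ell/d$. A \emph{block method} works in turns. At turn $t$ it selects a block $j_t$ as a function of the earlier messages. It then writes an $S$-bit message that depends on $A_{j_t}$ and the earlier messages. Its output is a function of all messages. All these functions may depend on a random seed.

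\begin{proposition}\label{prop:block}
For every integer $1\le\ell\le d$, an $S$-bit method that takes $T_0$ steps under cyclic sampling or shuffling-once can be simulated by a block method with at most $\lceil T_0/\ell\rceil$ turns.
\end{proposition}
\begin{proof}
Cut the permutation into $\lfloor d/\ell\rfloor$ consecutive blocks, each with between $\ell$ and $2\ell$ rows. Each message is the state of the method when it leaves a block or stops.
\end{proof}

\subsection{Optimality condition}
Let $H=A^TA$, let $v$ be the first coordinate vector of $\RR^d$, and put $w^\star=(1,-x^\star)$.

\begin{proposition}\label{prop:opt}
The vector $(H+\lambda I)w^\star$ is a multiple of $v$. If $\ip{v}{\tilde w}=1$ and $\|(H+\lambda I)\tilde w-cv\|\le\zeta$ for some scalar $c$, then $\|\tilde w-w^\star\|\le\zeta/\lambda$.
\end{proposition}
\begin{proof}
The vector $w^\star$ minimizes $\ip{w}{(H+\lambda I)w}$ subject to $\ip vw=1$, which gives the first claim. The difference $u=\tilde w-w^\star$ is orthogonal to $v$, so $\lambda\|u\|^2\le\ip{u}{(H+\lambda I)u}\le\zeta\|u\|$.
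\end{proof}

Let $q\in(0,1)$ solve $q+1/q=2+\lambda$, and put $\Lambda^2=\sum_{k\ge1}q^{2k}$. We will approximate $w^\star$ by $\sum_k(-q)^ky_k$, where $y_0=v$ and the $y_k$ are orthogonal vectors with $Hy_k\approx y_{k+1}+2y_k+y_{k-1}$ for $k\ge1$. We call $k$ the \emph{level}.

Let $k_0$ be the largest integer with $q^{k_0-1}\ge20\sqrt\epsilon$, and let $N$ be the smallest integer with $q^{N-1}\le\lambda\sqrt\epsilon/10$. We have $\Lambda\ge0.4$ and $\sqrt\lambda/2\le\log(1/q)\le\sqrt\lambda$. Hence $k_0\ge\log(1/(400\epsilon))/(2\sqrt\lambda)$ and $N\le2+2\lambda^{-1/2}\log(10/\eta)$. These estimates and the geometric series give
\begin{equation}\label{eq:levels}
\frac K{16}\le k_0<N\le\frac1\eta,\qquad
\Big(\frac{eK}{180k}\Big)^k\le\frac14\ \ (k\ge k_0),\qquad
\frac14\sum_{k=k_0}^{N-1}q^{2k}\ge81\epsilon\Lambda^2 .
\end{equation}
For an output $\hat x$, let $\hat u=(0,\hat x)/\|\hat x\|$, with $\hat u=0$ if $\hat x=0$. Both lower bounds end with the following test.

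\begin{lemma}\label{lem:test}
Suppose that $\|x^\star\|\le2\Lambda$, and that some unit vector $u$ satisfies $\ip{u}{w^\star-v}\ge7\sqrt\epsilon\Lambda$ and $|\ip u{\hat u}|\le\sqrt\epsilon$. Then $\hat x$ is not $\epsilon$-accurate.
\end{lemma}
\begin{proof}
An $\epsilon$-accurate $\hat x$ has norm at most $4\Lambda$. Projecting its error on $u$ gives $\|\hat x-x^\star\|\ge3\sqrt\epsilon\Lambda>\sqrt\epsilon\|x^\star\|$, a contradiction.
\end{proof}

\subsection{Shadow samples}
Let $\gamma$ be the law of a Gaussian matrix. Talagrand's inequality \cite{talagrand} states that any law $\nu$ has a coupling $(G,B)$ with $\gamma$ such that $\EE\|G-B\|_F^2\le\frac2d\mathrm{KL}(\nu\|\gamma)$. An optimal coupling can be chosen measurably in $\nu$ \cite[Corollary 5.22]{villani}.

\begin{lemma}\label{lem:shadow}
Let $G$ be a Gaussian matrix and let $R$ be independent of $G$. Let $\Pi$ be a random variable with at most $e^\Sigma$ values, and let $\nu$ be the law of $G$ given $(\Pi,R)$. From $G$, $\nu$ and a fresh seed one can draw a Gaussian matrix $B$ that is independent of $(\Pi,R)$ and satisfies
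\[
\EE\|G^TG-B^TB\|_F\le C\sqrt{\Sigma/d}.
\]
\end{lemma}
\begin{proof}
Draw $B$ given $G$ from the optimal coupling of $\nu$ and $\gamma$. Its law given $(\Pi,R)$ is then $\gamma$, and
\[
\EE\|G-B\|_F^2\le\tfrac2d\,I(G;\Pi\mid R)\le2\Sigma/d.
\]
Now apply Cauchy--Schwarz to $\|G^TG-B^TB\|_F\le(\|G\|+\|B\|)\|G-B\|_F$.
\end{proof}

We call $B$ a \emph{shadow} of $G$. When $\Sigma\ll d^2$, the two Gram matrices nearly agree on a typical unit vector. The next lemma shows that a Gaussian matrix produces such typical vectors.

\begin{lemma}\label{lem:gauss}
Let $B$ be a Gaussian matrix with $\ell'=p'd$ rows, and put $X=B^TB-p'I$. The following statements hold (see proof in Appendix \ref{app:gauss}).
\begin{itemize}
\item[(a)] For every fixed matrix $Q$ and vector $z$, $\ \EE\|QXz\|^2\le\frac{2p'}d\|Q\|_F^2\|z\|^2$.
\item[(b)] Let $V$ be a subspace of dimension at most $M\le d/2$, and let $Z\in\RR^{d\times m}$ have orthonormal columns in $V$. Let $\cY(V,m)$ be the set of $d\times m$ matrices with orthonormal columns in $V^\perp$. Then
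\[
\EE\min_{Y\in\cY(V,m)}\|XZ/\sqrt{p'}-Y\|_F^2\le11M^2/\ell'.
\]
\end{itemize}
\end{lemma}

\section{Complexity Analysis}
This section treats fixed orders first and general orders second. Probabilities are over the data, the order and the seed.

\subsection{The fixed-order scenario}
\begin{theorem}\label{thm:block}
There is an absolute constant $c_0>0$ with the following property. Suppose that
\[
p\le c_0(\lambda\epsilon)^4\qquad\text{and}\qquad S+d\le p^{11}d^2 .
\]
Then a block method with $T\le K/(180p)$ turns is $\epsilon$-accurate on $\cG(d,\lambda)$ with probability at most $1/10$ (see proof in Appendix \ref{app:block}).
\end{theorem}

The idea is as follows. Given the messages, the blocks are independent, so each block can carry its own shadow. On its turn, a block applies its shadow to the vectors that the other blocks have published since its last turn. It publishes the results one level higher and draws a new shadow.

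Each published vector is typical for the shadows that will act on it. The vectors therefore satisfy the three-term recurrence for the \emph{true} matrix $H$, and they add up to $w^\star$. They are also nearly orthogonal to anything the method could have output before they were published. Levels advance at a bounded speed per epoch, which gives the lower bound. The approximation errors never enter the computation of later vectors. This is why they do not grow exponentially with the number of epochs.

\begin{theorem}\label{thm:cyc}
Fix $\delta\in(0,1)$, let $d$ be large enough in terms of $\delta$, and let $\lambda,\epsilon\ge d^{-\delta/100}$. Under cyclic sampling or shuffling-once, a method with at most $d^{2-\delta}$ bits that runs for at most
\[
\frac{K}{400}=\frac{\log(1/\epsilon)}{400\sqrt\lambda}
\]
epochs is $\epsilon$-accurate on $\cG(d,\lambda)$ with probability at most $1/10$.
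\end{theorem}
\begin{proof}
Take $\ell=\lceil d^{1-\delta/12}\rceil$, so that $2d^{-\delta/12}\le p\le4d^{-\delta/12}$. We have $(\lambda\epsilon)^4\ge d^{-2\delta/25}$ and $2/25<1/12$. Both conditions of Theorem \ref{thm:block} therefore hold for large $d$. Proposition \ref{prop:block} gives at most $K/(200p)+1\le K/(180p)$ turns.
\end{proof}

\begin{remark}[Tightness]\label{rem:tight}
Classical Chebyshev iteration needs one full gradient, and hence one epoch, per step. When $\|A\|\le3$, it reduces the error by a factor $2\exp(-2k\sqrt{\lambda/10})$ in $k$ steps. It stores a constant number of vectors and amplifies rounding errors only polynomially. In the range of Theorem \ref{thm:cyc}, it therefore succeeds with high probability in $\cO(K)$ epochs with $\cO(d\log d)$ bits. The same holds under random reshuffling.
\end{remark}

\subsection{The general-order scenario}
Under random reshuffling, different epochs group the samples differently, and conditioning on the states destroys the independence of the blocks. A local form of that independence survives, and it suffices when $\lambda$ and $\epsilon$ are fixed.

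\begin{theorem}\label{thm:all}
Fix $\lambda$ and $\epsilon$, and let $S=o(d^2)$ as $d\to\infty$. The probability that an $S$-bit method is $\epsilon$-accurate on $\cG(d,\lambda)$ after at most $K/400$ epochs tends to zero. The convergence is uniform over all methods and all sampling orders (see proof in Appendix \ref{app:all}).
\end{theorem}

\begin{remark}[Memory and sample size]\label{rem:ssv}
With unlimited memory, $\cO(d\log(1/(\lambda\epsilon)))$ uniform iid draws suffice. Indeed, solve the ridge problem with penalty $\lambda$ on the distinct rows seen in $T$ draws. Its error is at most $\|A\|\|A'w^\star\|/\lambda$, where $A'$ consists of the unseen rows. Moreover,
\[
\EE[\|A'w^\star\|^2\mid A]\le e^{-T/d}\|Aw^\star\|^2\le e^{-T/d}\|Av\|^2 .
\]
With $o(d^2)$ bits, Theorem \ref{thm:all} requires $\Omega(d\lambda^{-1/2}\log(1/\epsilon))$ draws. The memory limit thus turns a logarithmic dependence on the condition number into a square-root dependence.
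\end{remark}

The theorems extend to any sample size $n\ge d$.

\begin{corollary}\label{cor:vr}
Let $n\ge d$ and $\kappa\ge3n$. Suppose that an $S$-bit method is $\epsilon$-accurate with probability at least $2/3$ on every problem \eqref{eq:prob} with $L/\mu\le\kappa$. For large $d$, it takes $\Omega(\sqrt{n\kappa}\log(1/\epsilon))$ steps, with an absolute implied constant, in each of these cases (see proof in Appendix \ref{app:cor}):
\begin{itemize}
\item[(a)] the order is cyclic or shuffling-once, $S\le d^{2-\delta}$, and $\kappa/n,\,1/\epsilon\le d^{\delta/100}$;
\item[(b)] the order is arbitrary, $S=o(d^2)$, and $\kappa/n$ and $\epsilon$ are fixed.
\end{itemize}
\end{corollary}

\subsection{Comparison with the existing results}
\textbf{Different metrics.} If $F(\hat x)-F(x^\star)\le(\epsilon/\bar\kappa)(F(0)-F(x^\star))$, then $\hat x$ is $\epsilon$-accurate. Passing between distance and objective error therefore changes only the argument of the logarithm.

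\textbf{Assumption scope.} The bounds cover finite-precision implementations of SGD, SVRG, Katyusha, conjugate gradients, limited-memory quasi-Newton methods and sketched preconditioners, whenever they fit in the stated memory. They do not cover methods that store $nd$ numbers, such as Prox-DFinito. No such bound can hold at that memory size, since the whole data set can then be stored.

\textbf{Comparison with uniform-iid-sampling methods.} Corollary \ref{cor:vr} matches the rate of Katyusha \cite{katyusha}, up to the change of metric. The same rate was known to be optimal in oracle models \cite{as16,lanzhou,ws}. The corollary shows that full knowledge of each sample does not help without quadratic memory.

\textbf{Comparison with distributed methods.} Place the $r\le2/p$ blocks on $r$ machines, and let each machine broadcast $S$ bits per round. Under the conditions of Theorem \ref{thm:block}, more than $K/360$ rounds are necessary. A bound of this order was proved in \cite{as15} under a structural assumption on the local computations. Here the local computations and the encoding of the messages are arbitrary.

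\section{The Cost of Not Shuffling}
When $n$ is much larger than $\kappa$, iid sampling solves \eqref{eq:prob} in a logarithmic number of epochs \cite{svrg}. For least squares, Shamir \cite{shamir} proved that SVRG does so after a single shuffle, once $n$ exceeds $\kappa$ by a polylogarithmic factor. A given cyclic order behaves differently, however large $n$ is.

\begin{corollary}\label{cor:sep}
Fix $\delta\in(0,1)$, let $d$ be large, let $n$ be any multiple of $d$, and let $\epsilon\ge d^{-\delta/100}$. Suppose that a method with $d^{2-\delta}$ bits reads the samples in the cyclic order $1,\dots,n$. Suppose also that it is $\epsilon$-accurate with probability at least $2/3$ on every problem \eqref{eq:prob} with $\kappa\le3d^{1+\delta/100}$. Then it runs for $\Omega(d^{\delta/200}\log(1/\epsilon))$ epochs (see proof in Appendix \ref{app:cor}).
\end{corollary}

For $n=d^2$, SVRG solves the same problems in $\cO(\log d)$ epochs after one shuffle, while storing $\cO(d)$ numbers. A gap between worst-case cyclic sampling and iid sampling appears in the upper bounds of \cite{huang}. Corollary \ref{cor:sep} shows that no method with $d^{2-\delta}$ bits can remove it. This is consistent with the results of \cite{huang} on the optimal cyclic order, because that order depends on the solution.

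\section{Conclusion and Discussion}
With $d^{2-\delta}$ bits of memory, the accelerated rate is optimal for least squares under cyclic sampling and shuffling-once, over a polynomial range of condition numbers and accuracies. With $o(d^2)$ bits, it is optimal under every data-independent order when these parameters are fixed.

Two extensions remain open. The first is a polynomial range in Theorem \ref{thm:all}. A proof valid for all orders would go well beyond the known length lower bounds for oblivious branching programs \cite{bns}. The second is to allow data-dependent selection of single samples, as Theorem \ref{thm:block} does for blocks. We have not optimized the exponents in Theorem \ref{thm:block}.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}
(a) If $g\sim N(0,I/d)$, then $g\ip gz$ has mean $z/d$ and covariance $(\|z\|^2I+zz^T)/d^2$. Summing over the rows of $B$ shows that $Xz$ has mean zero and covariance at most $(2p'/d)\|z\|^2I$.

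(b) Put $W=XZ/\sqrt{p'}$. By (a), the projection of $W$ on $V$ has expected squared Frobenius norm at most $2mM/d\le2M^2/\ell'$.

Let the columns of $R\in\RR^{d\times d'}$ be an orthonormal basis of $V^\perp$. Then $R^TW=(BR)^TU$, where $U=BZ/\sqrt{p'}$ has iid $N(0,1/\ell')$ entries and is independent of $BR$. The matrix $\Gamma=U^TU$ has mean $I$. Its entries have variance at most $2/\ell'$, and $\EE\,\Gamma_{ii}\Gamma_{jj}\le3$.

Given $U$, the rows of $R^TW$ are iid $N(0,\Gamma/d)$. Hence $G=W^TRR^TW$ has conditional mean $(d'/d)\Gamma$, and $G_{ij}$ has conditional variance at most $2\Gamma_{ii}\Gamma_{jj}/d$. Therefore
\[
\EE\|G-I\|_F^2\le m^2\Big(\frac6d+\frac2{\ell'}\Big)+m\frac{M^2}{d^2}\le\frac{9M^2}{\ell'}.
\]
Replace the singular values of $R^TW$ by ones. This gives a matrix with orthonormal columns, since $d'\ge m$. It moves $R^TW$ by at most $\|G-I\|_F$, because $|s-1|\le|s^2-1|$ for $s\ge0$. Adding the contributions of $V$ and $V^\perp$ proves the claim. \qed

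\section{Proof of Theorem \ref{thm:block}}\label{app:block}
Fix the partition and the seed of the method. The constants $C$ below do not depend on $c_0$, which we take sufficiently small. Let $A_j$ have $p_jd$ rows, so that $p_j\le p$ and $\sum_jp_j=1$. Put
\[
H_j=A_j^TA_j,\qquad X_j=H_j-p_jI,\qquad\text{so that}\qquad H=I+\sum_jX_j.
\]
After turn $T$, append $N$ rounds in which the blocks $1,\dots,r$ take turns and write empty messages. There are now $T'=T+Nr$ turns. The assumptions give $K,N\le1/\eta\le p^{-1/4}$, $r\le2/p$ and $d\ge p^{-11}$. Hence
\begin{equation}\label{eq:sizes}
T'\le3p^{-5/4},\qquad M:=1+NT'\le4p^{-3/2},\qquad \ell\ge p^{-10}/2 .
\end{equation}
Set $\theta=p^3$. Then $M\le d/2$, $11M^2/\ell\le\theta^2$ and $2N/d\le\theta^2$.

\subsection{An enlarged transcript}
We let the blocks publish additional vectors $y_{k,t}$, indexed by a level $0\le k\le N$ and a turn $0\le t\le T'$. The method ignores these vectors. Set $y_{0,0}=v$, and set all other vectors with $k=0$ or $t=0$ to zero. Let $\cF_t$ be the record of all messages and publications up to turn $t$.

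Block $j$ privately holds a matrix $B_j$, initially equal to $A_j$. At turn $t$, let $j=j_t$. Let $t^-$ be the previous turn of this block, with $t^-=-1$ if there is none. The block does the following.
\begin{enumerate}
\item It forms $z_{k,t}=\sum_{t^-<s<t}y_{k-1,s}$ for $1\le k\le N$. The nonzero vectors among these, normalized, form the $m_t\le N$ columns of a matrix $Z_t$. Let $V_t$ be the span of all $y_{k,s}$ with $s<t$.
\item It computes $W_t=(B_j^TB_j-p_jI)Z_t/\sqrt{p_j}$. It publishes the point $Y_t$ nearest to $W_t$ in a fixed $\theta$-net of $\cY(V_t,m_t)$ for the Frobenius norm. The net is a subset of $\cY(V_t,m_t)$ with at most $(3\sqrt N/\theta)^{dN}$ points.
\item It defines $y_{k,t}$ as $\sqrt{p_j}\,\|z_{k,t}\|$ times the corresponding column of $Y_t$, or as zero if $z_{k,t}=0$. It also writes the message of the method.
\item It discards $B_j$ and draws a new shadow of $A_j$ by Lemma \ref{lem:shadow}, with $\Pi=\cF_t$ and no $R$.
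\end{enumerate}
By construction, all the vectors $y_{k,t}$ are mutually orthogonal. In particular, $Z_t$ has orthonormal columns in $V_t$, and $\dim V_t\le M$.

The record $\cF_t$ takes at most $e^\Sigma$ values, where $\Sigma=T'(S+dN\log(3\sqrt N/\theta))$. By \eqref{eq:sizes},
\begin{equation}\label{eq:entropy}
N\Sigma\le p^{-2}(S+d)\le\theta^2d^2 .
\end{equation}

\begin{lemma}\label{lem:inv}
Given $\cF_t$, the pairs $(A_j,B_j)$, $1\le j\le r$, are independent. Each pair is an optimal coupling between the conditional law of $A_j$ and the law of a Gaussian matrix.
\end{lemma}
\begin{proof}
This holds at $t=0$. Given $\cF_{t-1}$, the index $j_t$ is fixed, and everything written at turn $t$ is a function of $(A_{j_t},B_{j_t})$. Conditioning on it preserves independence and leaves the laws of the other pairs unchanged. Step 4 restores the claim for block $j_t$.
\end{proof}

For $k\ge1$ define $y_k^j=\sum_{t:j_t=j}y_{k,t}$ and $y_k=\sum_jy_k^j$. Put $y_0=v$ and $y_0^j=0$.

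By induction on $k$, we have $y_{k,t}=0$ for $t>T+kr$. Indeed, each block takes a turn in $(T+(k-1)r,\,T+kr]$, and by that turn it has used all its inputs of level $k-1$. Each block thus uses every vector of level $k-1$ that it did not publish itself exactly once:
\[
\sum_{t:j_t=j}z_{k,t}=y_{k-1}-y_{k-1}^j=:w_k^j\qquad(1\le k\le N).
\]
Orthogonality gives $\|y_k^j\|^2=p_j(\|y_{k-1}\|^2-\|y_{k-1}^j\|^2)$. Summing over $j$ and iterating, we get
\begin{equation}\label{eq:mass}
\tfrac12\le(1-p)^N\le\|y_k\|^2\le1 .
\end{equation}
We also have $\|y_{k,t}\|^2\le p\sum_{s<t}\|y_{k-1,s}\|^2$. Iterating this inequality, and using \eqref{eq:levels} and $Tp\le K/180$, gives
\begin{equation}\label{eq:speed}
\sum_{t\le T}\|y_{k,t}\|^2\le\binom Tkp^k\le\Big(\frac{eTp}k\Big)^k\le\frac14\qquad(k_0\le k\le N).
\end{equation}

\subsection{Replacing the shadows by the samples}
Let $E_{j,t}=H_j-B_j^TB_j$, where $B_j$ is the matrix held just before turn $t$. Define
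\[
\cE=\sum_{t=1}^{T'}\Big(\|Y_t-W_t\|_F+\sum_{j\ne j_t}\|E_{j,t}Y_t\|_F\Big).
\]

\begin{lemma}\label{lem:err}
We have $\EE\,\cE\le Cp^{3/4}$. For each $1\le k\le N$, the errors $e_k^j=y_k^j-X_jw_k^j$ satisfy $\sum_j\|e_k^j\|\le\cE$.
\end{lemma}
\begin{proof}
Lemmas \ref{lem:gauss}(b) and \ref{lem:inv} give
\begin{equation}\label{eq:round}
\EE\|Y_t-W_t\|_F^2\le4\theta^2 .
\end{equation}
Given $\cF_{t-1}$, the matrix $Z_t$ is fixed. For $j\ne j_t$, the matrix $E_{j,t}$ is conditionally independent of the Gaussian matrix $B_{j_t}$. Lemmas \ref{lem:gauss}(a) and \ref{lem:shadow} and inequality \eqref{eq:entropy} therefore give
\[
\EE\big[\mathbf 1_{j\ne j_t}\|E_{j,t}W_t\|_F\big]\le\sqrt{2N/d}\ \EE\|E_{j,t}\|_F\le C\sqrt{N\Sigma}/d\le C\theta .
\]
Both $A_j$ and $B_j$ are Gaussian matrices, so $\EE\|E_{j,t}\|^2\le C$. By \eqref{eq:round} and Cauchy--Schwarz, $\EE\|E_{j,t}(Y_t-W_t)\|_F\le C\theta$. Hence $\EE\,\cE\le CrT'\theta\le Cp^{3/4}$.

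For the second claim, let $j=j_t$. The matrix $E_{j,s}$ is constant for $t^-<s\le t$. The vector $v$ is used only on the first turn of block $j$, when this matrix is zero. Since all vectors involved have norm at most one,
\[
\|y_{k,t}-X_jz_{k,t}\|\le\|Y_t-W_t\|_F+\sum_{\max(t^-,0)<s<t}\|E_{j,s}Y_s\|_F .
\]
Now sum over $t$. Each pair $(j,s)$ with $j\ne j_s$ occurs at most once.
\end{proof}

\subsection{The three-term recurrence}
Consider the event
\begin{equation}\label{eq:good}
\|A\|\le3,\qquad\max_j\|A_jA_j^T-I\|\le8\sqrt p,\qquad\cE\le\sqrt p,\qquad\sum_{t>T}\|\hat u^TY_t\|\le\sqrt\epsilon .
\end{equation}
By the singular value bounds, the first two conditions fail with probability at most $e^{-d/2}+2re^{-\ell}$. By Lemma \ref{lem:err}, the third fails with probability at most $Cp^{1/4}$.

The vector $\hat u$ is determined by $\cF_T$. For $t>T$, Lemmas \ref{lem:gauss}(a) and \ref{lem:inv} and inequality \eqref{eq:round} give $\EE\|\hat u^TY_t\|\le\sqrt{2N/d}+2\theta\le3\theta$. The fourth condition thus fails with probability at most $3T'\theta/\sqrt\epsilon\le Cp^{3/4}$. For small $c_0$, the event \eqref{eq:good} has probability at least $9/10$. We work on this event from now on.

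\begin{lemma}\label{lem:rec}
Put $\rho_0=Hy_0-y_1-y_0$, and $\rho_k=Hy_k-y_{k+1}-2y_k-y_{k-1}$ for $1\le k<N$. Then $\|\rho_k\|\le C\sqrt p$.
\end{lemma}
\begin{proof}
Since $y_k=w_{k+1}^j+y_k^j$ for every $j$,
\[
Hy_k=y_k+y_{k+1}-\sum_je_{k+1}^j+\sum_jX_jy_k^j .
\]
The last sum vanishes for $k=0$, which settles that case. For $k\ge1$ we use the identity
\[
X_j^2=X_j+p_jI+p_j^2I+A_j^TD_jA_j,\qquad D_j:=A_jA_j^T-(1+2p_j)I,
\]
in which $\|D_j\|\le10\sqrt p$. Substituting $y_k^j=X_jw_k^j+e_k^j$ gives
\[
\sum_jX_jy_k^j=y_k+y_{k-1}+\sum_j(X_j-I)e_k^j-\sum_jp_jy_{k-1}^j+\sum_jp_j^2w_k^j+\sum_jA_j^TD_jA_jw_k^j .
\]
The first sum on the right has norm at most $C\cE$. The second has norm at most $p$ by orthogonality, and the third has norm at most $\sum_jp_j^2\le p$. The last has norm at most
\[
\|A\|\cdot10\sqrt p\cdot\Big(\sum_j\|A_jw_k^j\|^2\Big)^{1/2}.
\]
This is at most $C\sqrt p$, because $\sum_j\|A_jy_{k-1}\|^2\le9$ and $\sum_j\|A_jy_{k-1}^j\|^2\le9$.
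\end{proof}

\subsection{Completing the proof}
Let $\tilde w=\sum_{k=0}^{N-1}(-q)^ky_k$, so that $\ip v{\tilde w}=1$. The relation $q+1/q=2+\lambda$ gives
\[
(H+\lambda I)\tilde w=(1+\lambda-q)v-(-q)^Ny_{N-1}+(-q)^{N-1}y_N+\sum_{k=0}^{N-1}(-q)^k\rho_k .
\]
We have $N\sqrt p\le\sqrt{c_0}\,\lambda\epsilon$. For small $c_0$, Proposition \ref{prop:opt} and Lemma \ref{lem:rec} therefore yield
\[
\|\tilde w-w^\star\|\le\frac{2q^{N-1}+CN\sqrt p}\lambda\le0.4\sqrt\epsilon\le\sqrt\epsilon\Lambda .
\]
Since $\|\tilde w-v\|\le\Lambda$, it follows that $\|x^\star\|\le2\Lambda$.

Now take the part of $\tilde w$ at levels $k\ge k_0$ that was published after the method stopped:
\[
\xi=\sum_{k=k_0}^{N-1}(-q)^k\sum_{t>T}y_{k,t},\qquad u=\xi/\|\xi\| .
\]
By \eqref{eq:levels}, \eqref{eq:mass} and \eqref{eq:speed}, we have $\|\xi\|\ge9\sqrt\epsilon\Lambda$. Orthogonality gives $\ip u{\tilde w-v}=\|\xi\|$, so $\ip u{w^\star-v}\ge8\sqrt\epsilon\Lambda$. The vector $u$ lies in the span of the columns of the matrices $Y_t$ with $t>T$, and these columns are orthonormal. Hence $|\ip u{\hat u}|\le\sqrt\epsilon$ by \eqref{eq:good}. Lemma \ref{lem:test} shows that $\hat x$ is not $\epsilon$-accurate. \qed

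\section{Proof of Theorem \ref{thm:all}}\label{app:all}
Suppose that the success probability stays bounded away from zero along some sequence $d\to\infty$. By averaging, we may fix the seed and the order for each $d$.

\subsection{Windows, cells and words}
Put $\tau=K/180$. Fix an integer $m$, independent of $d$, such that $\alpha=\tau/m$ satisfies $N^2\alpha(1+\tau)\le1/2$. For large $d$, we can split the run into $m$ consecutive \emph{windows} of at most $\alpha d$ steps each. Let $\Pi_t$ list the states of the method at the ends of windows $1,\dots,t$, with $\Pi_0$ empty.

The \emph{type} of a row is the set of windows that read it. Partition the rows into \emph{cells}, each consisting of at most $\alpha d$ rows of a single type. The number of cells can be bounded independently of $d$. Let cell $c$ have $p_cd$ rows, which form the matrix $A_c$. Put $H_c=A_c^TA_c$ and $X_c=H_c-p_cI$. After passing to a subsequence, we may assume that the list of cells and their types is constant and that each $p_c$ converges.

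Two cells are \emph{adjacent} if they are equal or if some window reads both. For a word $\omega=(c_1,\dots,c_k)$ of cells, define
\[
p_\omega=p_{c_1}\cdots p_{c_k},\qquad X_\omega=X_{c_k}\cdots X_{c_1}.
\]
The weights $p_\omega$ of the words of length $k$ sum to one. Call $\omega$ \emph{early} if there are windows $t_1<\dots<t_k$ such that window $t_i$ reads $c_i$ for every $i$. Let $\cL_k$ be the set of words of length $k$ that are not early and whose cells are pairwise non-adjacent.

Two independent uniform rows lie in adjacent cells with probability at most $\alpha+m\alpha^2=\alpha(1+\tau)$. For $k\le N$, the words containing an adjacent pair thus have total weight at most $1/2$. The early words have total weight at most $\binom mk\alpha^k\le(e\tau/k)^k$. By \eqref{eq:levels},
\begin{equation}\label{eq:late}
\sum_{\omega\in\cL_k}p_\omega\ge\frac14\qquad(k_0\le k<N).
\end{equation}

\subsection{The output misses every word in $\cL_k$}
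\begin{lemma}\label{lem:word}
For each $\omega\in\cL_k$, we have $\ip{\hat u}{X_\omega v}\to0$ in probability.
\end{lemma}
\begin{proof}
Set $t_0=0$. Let $t_i$ be the first window after $t_{i-1}$ that reads $c_i$, with $t_i=m+1$ if there is none. Since $\omega$ is not early, $t_k=m+1$.

Let $\nu_i$ be the law of $A_{c_i}$ given $\Pi_{t_i-1}$ and all the other cells. It is the Gaussian law conditioned on one constraint for each window $t<t_i$ that reads $c_i$. The constraint says that this window takes its recorded initial state to its recorded final state. For $i=1$ there is no such window.

For $i\ge2$, each such window satisfies $t\le t_{i-1}$, by the definition of $t_i$. It also satisfies $t\ne t_{i-1}$, because $c_{i-1}$ and $c_i$ are not adjacent. Hence $\nu_i$ is determined by $\Pi_{t_{i-1}-1}$ and the other cells adjacent to $c_i$.

Draw shadows $B_i$ of $A_{c_i}$ with respect to $\nu_i$ by Lemma \ref{lem:shadow}, using independent seeds. Put $E_i=H_{c_i}-B_i^TB_i$. Then $E_1=0$ and
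\begin{equation}\label{eq:small}
\EE\|E_i\|_F\le C\sqrt{mS/d}=o(\sqrt d).
\end{equation}
Let $\cH_i$ be generated by $\Pi_{t_i-1}$, the cells other than $c_i$, and the seeds other than the $i$-th. The matrix $B_i$ is Gaussian and independent of $\cH_i$.

The cell $c_i$ is adjacent to no other cell of $\omega$, and the times $t_i$ are nondecreasing. The description of the laws $\nu_i$ above therefore shows that $B_1,\dots,B_{i-1}$ are $\cH_i$-measurable. For $i<k$ it shows that $E_{i+1}$ is $\cH_i$-measurable too. Finally, $\hat u$ is $\cH_k$-measurable, because $t_k-1=m$.

Define $y_0=v$ and $y_i=(B_i^TB_i-p_{c_i}I)y_{i-1}$. Lemma \ref{lem:gauss}(a) gives
\[
\EE\big[\|E_{i+1}y_i\|^2\mid\cH_i\big]\le\frac2d\|E_{i+1}\|_F^2\|y_{i-1}\|^2,\qquad
\EE\big[\ip{\hat u}{y_k}^2\mid\cH_k\big]\le\frac2d\|y_{k-1}\|^2 .
\]
The norms of all $A_c$ and $B_i$, and hence of all $y_i$, are bounded in probability. By \eqref{eq:small}, both right-hand sides tend to zero in probability. So do $\|E_{i+1}y_i\|$ and $\ip{\hat u}{y_k}$. The lemma now follows from the telescoping identity
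\[
X_\omega v-y_k=\sum_{i=2}^kX_{c_k}\cdots X_{c_{i+1}}E_iy_{i-1}.\qedhere
\]
\end{proof}

\subsection{The solution contains these words}
We use the asymptotic freeness of independent Wishart matrices \cite{voiculescu,cs}, together with the Fock space model of free Poisson variables \cite[Lecture 13]{ns}. The precise statement is as follows.

Partition $[0,1]$ into intervals of lengths $\lim p_c$, with indicator functions $\chi_c$. On the Hilbert space $\bigoplus_{k\ge0}L^2([0,1])^{\otimes k}$ with vacuum vector $\psi_0$, define bounded self-adjoint operators $\mathsf x_c$ by $\mathsf x_c\psi_0=\chi_c$ and
\[
\mathsf x_c(g_1\otimes\dots\otimes g_k)=\chi_c\otimes g_1\otimes\dots\otimes g_k+(\chi_cg_1)\otimes g_2\otimes\dots\otimes g_k+\ip{\chi_c}{g_1}\,g_2\otimes\dots\otimes g_k .
\]
Then, for every noncommutative polynomial $P$,
\[
\tfrac1d\operatorname{tr}P\big((X_c)_c\big)\to\ip{\psi_0}{P((\mathsf x_c)_c)\psi_0}\quad\text{in probability.}
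\]

The law of $(X_c)_c$ is invariant under simultaneous orthogonal conjugation. We may therefore replace $v$ by an independent uniform unit vector, which shows that $\ip v{P((X_c)_c)v}$ has the same limit.

Let $\psi_k=1^{\otimes k}$ and $\mathsf h=I+\sum_c\mathsf x_c$. The vectors $\psi_k$ are orthonormal, and
\[
\mathsf h\psi_0=\psi_1+\psi_0,\qquad\mathsf h\psi_k=\psi_{k+1}+2\psi_k+\psi_{k-1}\quad(k\ge1).
\]
Thus $\mathsf w=\sum_{k\ge0}(-q)^k\psi_k$ satisfies $(\mathsf h+\lambda I)\mathsf w=(1+\lambda-q)\psi_0$ and $\ip{\psi_0}{\mathsf w}=1$. By Proposition \ref{prop:opt},
\[
w^\star=\frac{(H+\lambda I)^{-1}v}{\ip v{(H+\lambda I)^{-1}v}}.
\]
Approximate $1/(s+\lambda)$ uniformly by polynomials on $[0,9]$. It follows that all inner products among $v$, $w^\star$ and the vectors $X_\omega v$ converge in probability to those among $\psi_0$, $\mathsf w$ and the vectors $\mathsf x_{c_k}\cdots\mathsf x_{c_1}\psi_0$.

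For a word with distinct cells, the last vector equals $\chi_{c_k}\otimes\dots\otimes\chi_{c_1}$. These tensors are mutually orthogonal. Each has squared norm $\lim p_\omega$, and its inner product with $\mathsf w$ is $(-q)^k\lim p_\omega$. Now put
\[
\xi=\sum_{k=k_0}^{N-1}(-q)^k\sum_{\omega\in\cL_k}X_\omega v,\qquad
\beta^2=\sum_{k=k_0}^{N-1}q^{2k}\sum_{\omega\in\cL_k}\lim p_\omega .
\]
By \eqref{eq:levels} and \eqref{eq:late}, we have $\beta\ge9\sqrt\epsilon\Lambda$. The limits above give, in probability,
\[
\|\xi\|\to\beta,\qquad\ip\xi{w^\star-v}\to\beta^2,\qquad\|x^\star\|\to\Lambda .
\]
The number of words does not depend on $d$, so Lemma \ref{lem:word} gives $\ip{\hat u}\xi\to0$ in probability. Hence $u=\xi/\|\xi\|$ satisfies the hypotheses of Lemma \ref{lem:test} with probability tending to one. This contradicts the assumed success probability. \qed

\section{Proofs of the Corollaries}\label{app:cor}
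In both proofs we append a zero feature, so that the Gaussian problem has dimension $d$. Dropping this coordinate from the output can only reduce its error.

\begin{proof}[Proof of Corollary \ref{cor:vr}]
Let $\lambda=3n/\kappa$ and $\mu=\lambda/n$. Place the $d$ rows of $A$ at uniformly random positions among the $n$ samples, and set all other samples to zero. The minimizer is that of $\cG(d,\lambda)$. With probability $1-o(1)$, we have $L/\mu\le(2+\mu)/\mu\le\kappa$.

The steps that read zero samples can be absorbed into the update maps. This gives an $S$-bit method for $\cG(d,\lambda)$ with a data-independent order. In case (a), that order repeats one permutation.

Suppose that the original method takes $T\le nK/1600$ steps. The expected number of steps that read a row of $A$ is $Td/n$. By Markov's inequality, this number exceeds $dK/400$ with probability at most $1/4$. Theorem \ref{thm:cyc} or Theorem \ref{thm:all} then bounds the success probability by $1/4+1/10+o(1)$, which contradicts the assumption. Hence
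\[
T>\frac{nK}{1600}=\frac{\sqrt{n\kappa/3}\,\log(1/\epsilon)}{1600}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sep}]
Let $\lambda=d^{-\delta/100}$ and $\mu=\lambda/d$. Repeat each row of $A$ consecutively $n/d$ times. The objective is that of $\cG(d,\lambda)$, and $\kappa\le3d/\lambda$ with probability $1-o(1)$. Merge each run of identical samples into one step. A method that runs for at most $K/800$ epochs becomes a cyclic method for $\cG(d,\lambda)$ with at most $dK/800+1\le dK/400$ steps. By Theorem \ref{thm:cyc}, it succeeds with probability at most $1/10$.
\end{proof}

\end{document}
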